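# ECO Can Outrun Master Weights: Optimal Acceleration on a Quantized Grid

Claude

*Autonomous unpublished manuscript*

## Abstract

The Error-Compensating Optimizer (ECO) trains quantized weights without a high-precision master copy. It was proposed as a way to save memory at a small cost in accuracy. We prove that removing the master copy can also make training polynomially faster. Let $L$ be the largest curvature of the loss and $h$ the root-mean-square curvature along individual weights. On a family of quadratics, unmodified ECO reaches the quantization floor in a factor $\Omega(\sqrt{L/h})$ fewer steps than any fixed tuning of its master-weight baseline that has a comparable floor. For general smooth convex losses, we give an accelerated form of ECO and a matching lower bound for all methods that evaluate gradients at quantized weights, whatever memory they use. Together these determine the complexity of quantized convex training in high dimension, up to absolute constants. Quantization imposes a loss floor $\delta$, and above that floor it costs as much as gradient noise of variance $\sqrt{Lh}\,\delta$. In particular, with exact gradients, training $b$-bit weights to the floor takes $\Theta(4^b\sqrt{L/h})$ steps.

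## 1 Introduction

Low-precision training evaluates gradients at weights that lie on a coarse grid. The usual pipeline keeps a second, high-precision copy of the model, the *master weights*, and rounds it again before every step. ECO (Nikdan et al., 2026) discards this copy. It updates the quantized weights directly and moves each rounding error into the momentum buffer.

Nikdan et al. treat master weights as the ideal that ECO approximates. Their analysis models rounding as noise of a fixed variance. In that model, ECO's error floor at small learning rates exceeds the master-weight floor by a factor $1/(1-\beta^2)$, where $\beta$ is the momentum parameter. This suggests that ECO must give up the large momentum that acceleration needs. It also leaves a basic question open: how fast can quantized weights be trained, and how much of that speed is lost without master weights?

In this work, we answer the question for convex losses. The key observation is that ECO *keeps* its rounding errors in the model. When it takes a short step, most weights do not change, and little new error is created. Stochastic rounding of a master copy draws a full-size error at every step, and momentum accumulates the resulting gradient noise.

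To state the results, let the grid have spacing $\Delta$ in $d$ dimensions, and put $s=\Delta\sqrt d$. Let $D$ bound the distance to the optimum, let $L$ be the smoothness constant, and let $h\le L$ be the root-mean-square coordinate curvature. The best loss gap that can be guaranteed is of order $\delta=hs^2$. With exact gradients, reaching it costs the following.

| Method | Losses | Steps to reach $O(\delta)$ | Result |
|---|---|---|---|
| Any deterministic method, $L\gg h$ | quadratic | $\Omega(dh^2/L^2)$ | Proposition 3.9 |
| Momentum with master weights, fixed tuning, $L\gg h$ | quadratic | $\Omega(LD^2/\delta)$ | Theorem 3.8 |
| ECO, unmodified | same quadratics | $O(\sqrt{Lh}\,D^2/\delta)$ | Theorems 3.5, 3.8 |
| Accelerated ECO | convex | $O(\sqrt{Lh}\,D^2/\delta)$ | Theorem 3.7 |
| Any method, $d$ large | convex | $\Omega(\sqrt{Lh}\,D^2/\delta)$ | Theorem 3.10 |

More generally, suppose that gradients have variance $\sigma^2$. For every accuracy $\varepsilon\ge40\delta$, we show that the optimal number of gradient evaluations in high dimension is of order

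$$
\Gamma(\varepsilon)=\sqrt{\frac{LD^2}{\varepsilon}}+\frac{(\sigma^2+\sqrt{Lh}\,\delta)\,D^2}{\varepsilon^2}, \tag{1}
$$

and that this rate is attained without master weights.

The distinction between $h$ and $L$ is essential at low bit-widths. There $D$ is a small multiple of $s$, so a floor of order $Ls^2$ is comparable to the trivial bound $LD^2$. Our bounds remain informative. They show that even binary weights can be trained at the optimal full-precision rate, down to the floor $\delta$.

## 2 Related Work

**Training with Stochastic Rounding.** Li et al. (2017) compare stochastic rounding with master weights and use the fact that rounding variance scales with the length of the update. Li and De Sa (2019) obtain dimension-free floors, and Markov et al. (2023) and Xia et al. (2023) treat Polyak–Łojasiewicz losses. Kwun et al. (2025) express the cost of one rounding through the Hessian diagonal, which is the source of our floor $\delta$. Wang and Mahoney (2026) derive scaling laws for rounded SGD. Wang and Wang (2026) couple the roundings of a master copy across steps. To our knowledge, these works give neither accelerated rates nor lower bounds for all methods.

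**Acceleration with Inexact Gradients.** The closest general theory is that of Devolder, Glineur and Nesterov (2013, 2014). A gradient at a rounded point is an inexact oracle with error $O(Ls^2)$. Their intermediate method then gives the noiseless upper bound (1) with $h$ replaced by $L$, using full-precision iterates. We lower the floor by a factor $L/h$ and the quantization term by a factor $(L/h)^{3/2}$. Their lower bounds allow an arbitrary inexact oracle. Ours must return the exact gradients of one convex function.

**Optimization over Product Sets.** Bonnans et al. (2023) keep Frank–Wolfe iterates in a nonconvex product set by resampling a few coordinates at a time, and obtain an $O(1/T)$ rate up to the relaxation gap. ECO is lazy in a similar way. We show that this is compatible with acceleration.

**Techniques.** We use the averaging form of momentum (Defazio, 2020) and acceleration by optimistic gradients (Lan and Zhou, 2018; Joulani et al., 2020). Controlling velocity through extra friction follows Su, Boyd and Candès (2016). Our outer loop is an accelerated proximal point method (Güler, 1992), with momentum capped as in Devolder et al. (2013). The lower bound starts from the chain construction of Nemirovski and Yudin (1983), randomized as in Woodworth and Srebro (2016). Like Drori (2017), it defines the hard function by interpolation.

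## 3 Method

We first fix notation and describe an accelerated form of ECO. We then state the convergence guarantees and the lower bounds. Proofs are in Appendices A and B.

### 3.1 Notation and Background

**Quantization.** The grid is $\mathcal Q=Q_1\times\dots\times Q_d$. Each $Q_i\subset\mathbb R$ is closed and discrete, with consecutive points at most $\Delta$ apart. This covers integer and floating-point formats with fixed scales. We write $\mathcal B$ for the convex hull of $\mathcal Q$, $\Pi$ for coordinate-wise clipping to $\mathcal B$, and $s=\Delta\sqrt d$.

Stochastic rounding $q:\mathcal B\to\mathcal Q$ sends each coordinate to one of its two neighboring grid values, without bias. All coordinates and all calls use independent randomness. Unmarked norms are Euclidean.

**SGDM with Master Weights.** SGD with momentum (SGDM) starts from $m_0=0$ and iterates

$$
x_t=q(\theta_t),\qquad m_{t+1}=\beta m_t+(1-\beta)\nabla f(x_t),\qquad \theta_{t+1}=\theta_t-\eta m_{t+1}. \tag{2}
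$$

**ECO.** ECO stores only $x_t\in\mathcal Q$ and a buffer $\hat m_t$, with $\hat m_0=0$:

$$
\begin{aligned}
\tilde m_{t+1}&=\beta\hat m_t+(1-\beta)\nabla f(x_t), & \bar x_{t+1}&=x_t-\eta\tilde m_{t+1},\\
x_{t+1}&=q(\bar x_{t+1}), & \hat m_{t+1}&=\tilde m_{t+1}+\tfrac1\eta\big(1-\tfrac1\beta\big)(\bar x_{t+1}-x_{t+1}).
\end{aligned}
$$

Put $\tau=1-\beta$. In terms of the virtual sequence $z_t=x_t-\frac{\eta\beta}{\tau}\hat m_t$ of Nikdan et al., direct substitution gives

$$
z_{t+1}=z_t-\eta\nabla f(x_t),\qquad x_{t+1}=q\big(x_t+\tau(z_{t+1}-x_t)\big). \tag{3}
$$

We describe algorithms through the pair $(x,z)$. The stored buffer is the momentum, a multiple of $z-x$.

### 3.2 Accelerated ECO

Heavy-ball momentum is suited to quadratics. For general convex losses we add a look-ahead term and a periodic momentum schedule to (3). We write $\tilde g_t$ for a stochastic gradient at $x_t$.

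> **Algorithm 1: one cycle.** The input is a center $c\in\mathbb R^d$, a scale $\lambda>0$ and a length $n$. Let $a_t=\frac{2t}{n(n+1)}$ and $A_t=\frac{t(t+1)}{n(n+1)}$.
>
> Set $z_0=c$ and $x_0=q(\Pi c)$. For $t=1,\dots,n$, set
> $$
> \begin{aligned}
> w_t&=\Pi\Big(x_{t-1}+\frac{2(z_{t-1}-x_{t-1})-a_t\tilde g_{t-1}/\lambda}{2-A_{t-1}}\Big),\\
> x_t&=q\Big(x_{t-1}+\frac{2}{t+1}(w_t-x_{t-1})\Big),\\
> z_t&=z_{t-1}-\frac{a_t}{2\lambda}\tilde g_t.
> \end{aligned}
> $$
> Return $y=x_n$ and $p=\Pi z_n$.

Each gradient is consumed as soon as it is computed, and $w_t$ is temporary. As in ECO, the persistent state is the quantized weights and one buffer.

> **Algorithm 2: accelerated ECO.** The input is $x_0\in\mathcal Q$, the parameters $\lambda,n$, a number of cycles $K$, and a cap $P\in[1,\frac{K+1}2]$. Let $b_k=\min\{\frac{k+1}{2},P\}$.
>
> Set $c_1=y_0=x_0$. For $k=1,2,\dots$, run Algorithm 1 from $c_k$ to obtain $(y_k,p_k)$, and set
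> $$
> c_{k+1}=y_k+\frac{b_k(p_k-y_k)+(b_k-1)(y_k-y_{k-1})}{b_{k+1}}.
> $$
> Stop at an independent random index $k\le K$ and return $y_k$. The index has probability proportional to $\pi_k$, where $\pi_k=b_k^2-b_{k+1}(b_{k+1}-1)$ for $k<K$ and $\pi_K=b_K^2$.

With $P=1$ we have $c_{k+1}=p_k$, so the method needs no memory beyond that of ECO. With $P>1$ it also keeps the quantized checkpoint $y_{k-1}$, which it reads once per cycle.

### 3.3 Convergence Analysis

#### 3.3.1 Assumptions

**Assumption 3.1 (Convexity and Smoothness).** The function $f:\mathbb R^d\to\mathbb R$ is convex and $L$-smooth. It attains its minimum $f^*$ over $\mathcal B$ at a point $x^*$ with $\|x_0-x^*\|\le D$, where $D\ge s$.

**Assumption 3.2 (Coordinate Curvature).** Each $\partial_if$ is $h_i$-Lipschitz in the $i$-th coordinate, and $\frac1d\sum_ih_i^2\le h^2$ with $0<h\le L$. We put $\delta=hs^2$.

**Assumption 3.3 (Gradient Oracle).** Gradients can be queried only at points of $\mathcal Q$. Given the past and the query $x$, the answer $\tilde g$ has mean $\nabla f(x)$ and satisfies $\mathbb E\|\tilde g-\nabla f(x)\|^2\le\sigma^2$.

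Assumption 3.2 always holds with $h=L$. For a quadratic with Hessian $H$ it holds with $h=\|H\|_F/\sqrt d$, so $h\ll L$ whenever few eigenvalues are large.

A floor of order $\delta$ cannot be avoided. If $x^*$ is the center of a cell of a uniform grid, then $\frac h2\|x-x^*\|^2\ge\delta/8$ at every grid point.

#### 3.3.2 Rounding and Descent Bounds

**Lemma 3.4 (Cost of Rounding).** Let $x\in\mathcal Q$, $\bar x\in\mathcal B$ and $\xi=q(\bar x)-\bar x$. With $\rho=\min\{s^2/4,\ s\|\bar x-x\|\}$,

$$
\mathbb E\|\xi\|^2\le\rho,\qquad \mathbb E\langle\nabla f(\bar x+\xi),\xi\rangle\le h\rho .
$$

The cost of an ECO step is therefore linear in its length, and it involves $h$ in place of $L$. The energy removed by friction is quadratic in the length. Balancing the two gives our first result.

**Theorem 3.5 (ECO on Quadratics).** Let $f(x)=\frac12(x-x^*)^\top H(x-x^*)$ satisfy Assumptions 3.1 and 3.2, and let $\mathcal Q=\Delta\mathbb Z^d$. Run ECO with exact gradients and

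$$
1-\beta=\sqrt{h/(2L)},\qquad \eta=1/\sqrt{2Lh}. \tag{4}
$$

Then, for every $T\ge1$,

$$
\frac1T\sum_{t<T}\mathbb Ef(x_t)\le\frac{\sqrt{Lh}}{T}\Big(\|x_0-x^*\|^2+\frac{2f(x_0)}h\Big)+2\delta .
$$

The floor is $2\delta$, although $\beta\to1$ and $\eta L\to\infty$ as $L/h$ grows. For general convex losses, the same balance shows that a cycle acts as a proximal step.

**Lemma 3.6 (Descent over a Cycle).** Under Assumptions 3.1–3.3, let $\lambda\ge h$ and $n\ge6\sqrt{L/\lambda}$. For every $c\in\mathbb R^d$ and $w\in\mathcal B$, Algorithm 1 satisfies

$$
\mathbb E\big[f(y)+\lambda\|p-w\|^2\big]\le f(w)+\lambda\|c-w\|^2+\mathcal E,\qquad \mathcal E=10\lambda s^2+\frac{4\sigma^2}{\lambda n}.
$$

The rounding term does not grow with $n$. At $\lambda=h$, a whole cycle costs as much as a constant number of full-size roundings.

#### 3.3.3 Convergence Theorem

**Theorem 3.7 (Convergence Rate).** Under Assumptions 3.1–3.3, let $\varepsilon\ge40\delta$. With the parameters in Appendix A.4, Algorithm 2 uses $O(1+\Gamma(\varepsilon))$ gradient evaluations and returns $y\in\mathcal Q$ with

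$$
\mathbb Ef(y)-f^*\le\varepsilon .
$$

With $P=1$, the same guarantee holds with $\sqrt{Lh}\,D^2/\varepsilon$ in place of the term $\sqrt{Lh}\,\delta D^2/\varepsilon^2$.

**Discussion on Low-Bit Formats.** If $D=O(s)$, as for binary or ternary weights, then $hD^2=O(\varepsilon)$. Both versions of the quantization term are then $O(\sqrt{LD^2/\varepsilon})$, and the method has the optimal full-precision rate (Lan, 2012). The checkpoint is unnecessary in this case. It is also unnecessary at any bit-width when $\varepsilon=O(\delta)$.

### 3.4 Lower Bounds on Worst-Case Behavior

**SGDM with Master Weights.** We first compare the two algorithms of Section 3.1 on the same problem, both with stochastic rounding.

**Theorem 3.8 (Separation).** Let $L/h$ be an integer, $d$ a multiple of $2L/h$, $D\ge6s$ and $\mathcal Q=\Delta\mathbb Z^d$. There are a convex $L$-smooth quadratic satisfying Assumption 3.2, with $f^*=0$, and a point $\theta_0$ at distance $D$ from its minimizer $x^*$, such that the following hold.

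1. ECO, started at $q(\theta_0)$ with the parameters (4), satisfies
$$
\frac1T\sum_{t<T}\mathbb Ef(x_t)\le2\delta+\frac{3\sqrt{Lh}\,D^2}T .
$$
2. For every $\eta>0$ and $\beta\in[0,1)$, the master-weight iteration (2) satisfies
$$
\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb Ef(x_t)\ge\frac{\eta L\,\delta}{16(2+\eta h)},
\qquad
\mathbb Ef(x_t)>4\delta\ \text{ for all }t\le\frac{D^2}{72\eta\delta}.
$$

At the parameters (4), the master-weight floor is at least $\delta/(96(1-\beta))$, while ECO's is at most $2\delta$. The penalty for large momentum thus falls on the master weights.

Retuning does not close the gap. If $L\ge128h$, a master-weight floor of at most $4\delta$ forces $\eta\le256/L$. Reaching that floor then takes $\Omega(LD^2/\delta)$ steps.

**Deterministic Rounding.** With exact gradients, round-to-nearest training is a deterministic method. Such methods can stall at the higher floor $Ls^2$, with or without master weights.

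**Proposition 3.9 (Deterministic Methods).** Let $\mathcal Q=\Delta\{-M,\dots,M\}^d$ with $M\ge1$, and let $x_0=0$. Suppose a deterministic method makes $T\le dh^2/L^2-1$ exact value and gradient queries in $\mathcal Q$ and returns a point of $\mathcal Q$. Then its error is at least $Ls^2/8$ on some quadratic satisfying Assumptions 3.1 and 3.2.

**Arbitrary Methods.** Finally, no use of master weights, extra buffers or randomness improves on Theorem 3.7.

**Theorem 3.10 (Optimality).** There is an absolute constant $c>0$ with the following property. Fix $L\ge h>0$, $s>0$, $\sigma\ge0$, an integer $M\ge1$ and $\varepsilon\ge\delta$. Put $D=Ms$, and let $T+1\le c\,\Gamma(\varepsilon)$. For infinitely many $d$, with

$$
\Delta=s/\sqrt d,\qquad \mathcal Q=\Delta\{-M,\dots,M\}^d,\qquad x_0=0,
$$

every randomized method that makes $T$ queries and returns a point of $\mathcal Q$ has expected error greater than $\varepsilon$ on some problem satisfying Assumptions 3.1–3.3.

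For signed $b$-bit integers, $M=2^{b-1}-1$. Taking $\sigma=0$ and $\varepsilon=40\delta$ gives the complexity $\Theta(4^b\sqrt{L/h})$.

## 4 Conclusion

For smooth convex losses in high dimension, master weights improve neither the worst-case floor nor the worst-case speed of quantized training by more than a constant factor. An ECO-type method is optimal for both. On the quadratics of Theorem 3.8, ECO is polynomially faster than the baseline it was designed to imitate.

**Limitations.** The results concern convex losses and fixed scales. They do not cover Adam, and we report no experiments. As in ECO, the momentum buffer is kept in full precision. The tuning uses the problem constants.

Theorem 3.8 concerns SGDM with constant hyperparameters, the setting analyzed by Nikdan et al. It does not cover annealed or Nesterov variants of that baseline. No separation can cover every method with master weights, since such a method may simulate ECO.

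## Appendix A: Convergence Proofs

### A.1 Proof of Lemma 3.4

Suppose $\bar x_i$ lies between consecutive grid values $l<u$. Since $x_i$ is a grid value,

$$
V_i:=\mathbb E\xi_i^2=(\bar x_i-l)(u-\bar x_i)\le\min\{\Delta^2/4,\ \Delta|\bar x_i-x_i|\}.
$$

Hence $\sqrt d\,\|V\|\le\rho$, and $\sum_iV_i\le\rho$ by Cauchy–Schwarz.

Condition on the other rounded coordinates, and regard $\partial_if$ as a function of coordinate $i$ alone. The conditional mean of $\xi_i\,\partial_if$ is

$$
V_i\,\frac{\partial_if(u)-\partial_if(l)}{u-l}\le h_iV_i .
$$

Finally, $\sum_ih_iV_i\le h\sqrt d\,\|V\|\le h\rho$. ∎

### A.2 Proof of Theorem 3.5

Translate the function and the grid so that $x^*=0$. The parameters satisfy $\eta/\tau=1/h$ and $\eta\tau L=\frac12$. Define

$$
V(x,z)=\tfrac12\|z\|^2+\tfrac12\|z-x\|^2+\frac{\eta(2-\tau)}{2\tau}x^\top Hx-\eta\langle Hx,z-x\rangle .
$$

The second and fourth terms sum to at least $-\frac{\eta^2}2\|Hx\|^2\ge-\frac{\eta}{4\tau}x^\top Hx$. Therefore $V\ge0$.

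Consider one step of (3) before rounding. Write $g=Hx$, $z'=z-\eta g$, $r=z'-x$ and $\bar x=x+\tau r$. Then $z-x=r+\eta g$ and $z'-\bar x=\beta r$. The four terms of $V$ change by, respectively,

$$
\begin{aligned}
&-\eta\langle g,x\rangle-\eta\langle g,r\rangle-\tfrac{\eta^2}2\|g\|^2,\\
&-\tfrac{1-\beta^2}2\|r\|^2-\eta\langle g,r\rangle-\tfrac{\eta^2}2\|g\|^2,\\
&\eta(2-\tau)\langle g,r\rangle+\eta\tau(1-\tfrac\tau2)\,r^\top Hr,\\
&\eta\tau\langle g,r\rangle-\eta\tau\beta\,r^\top Hr+\eta^2\|g\|^2 .
\end{aligned}
$$

Adding them gives

$$
V(\bar x,z')-V(x,z)=-2\eta f(x)-\frac{\tau(1+\beta)}2\|r\|^2+\frac{\eta\tau^2}2r^\top Hr\le-2\eta f(x)-\frac\tau4\|r\|^2 .
$$

Rounding adds a zero-mean error $\xi$ to $\bar x$ and leaves $z'$ unchanged. Note that $\mathbb E\xi^\top H\xi=\mathbb E\langle\nabla f(\bar x+\xi),\xi\rangle$. By Lemma 3.4, the expected increase of $V$ is

$$
\tfrac12\mathbb E\|\xi\|^2+\frac{2+\tau}{2h}\mathbb E\xi^\top H\xi\le2s\tau\|r\| .
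$$

Since $2s\|r\|-\frac14\|r\|^2\le4s^2$,

$$
\mathbb EV(x_{t+1},z_{t+1})\le\mathbb EV(x_t,z_t)-2\eta\,\mathbb Ef(x_t)+4\tau s^2 .
$$

Sum over $t<T$, divide by $2\eta T$, and use $V(x_0,x_0)\le\frac12\|x_0\|^2+2f(x_0)/h$. ∎

### A.3 Proof of Lemma 3.6

Write $g_t=\nabla f(x_t)$ and $r_t=w_t-x_{t-1}$, and let $\xi_t$ be the rounding error in $x_t$. Since $a_t/A_t=2/(t+1)$,

$$
A_tx_t=A_{t-1}x_{t-1}+a_tw_t+A_t\xi_t. \tag{5}
$$

Define

$$
\ell_t(v)=f(x_t)+\langle\tilde g_t,v-x_t\rangle,\qquad
\psi_t(v)=\lambda\|v-c\|^2+\sum_{j=1}^ta_j\ell_j(v)-\frac{\lambda A_t}2\|v-x_t\|^2,
$$

and let $\psi_t^*=\min_{\mathcal B}\psi_t$. The first two terms of $\psi_t$ equal $\lambda\|v-z_t\|^2$ plus a constant. Its Hessian is $\gamma_tI$, where $\gamma_t=\lambda(2-A_t)\ge\lambda$. We bound the potential $\Psi_t=\mathbb E[A_tf(x_t)-\psi_t^*]$, which starts at $\Psi_0\le0$.

**One step.** The point $w_t$ minimizes $\psi_{t-1}+a_t\langle\tilde g_{t-1},\cdot\rangle$ over $\mathcal B$. Thus, for $v\in\mathcal B$,

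$$
\psi_{t-1}(v)\ge\psi_{t-1}(w_t)-a_t\langle\tilde g_{t-1},v-w_t\rangle+\frac{\gamma_{t-1}}2\|v-w_t\|^2 .
$$

We have $\psi_t=\psi_{t-1}+a_t\ell_t+\phi_t$, where

$$
\phi_t(v)=\tfrac\lambda2\big(A_{t-1}\|v-x_{t-1}\|^2-A_t\|v-x_t\|^2\big).
$$

The Hessian of $\phi_t$ is $-\lambda a_tI$, and (5) gives $\nabla\phi_t(w_t)=\lambda A_t\xi_t$. Expanding around $w_t$ and minimizing the resulting lower bound over $v$ yields

$$
\psi_t^*\ge\psi_{t-1}(w_t)+a_t\ell_t(w_t)+\phi_t(w_t)-\frac1{2\lambda}\big\|a_t(\tilde g_t-\tilde g_{t-1})+\lambda A_t\xi_t\big\|^2. \tag{6}
$$

We estimate the last three terms in turn.

First, (5) gives $a_t(w_t-x_t)=A_{t-1}(x_t-x_{t-1})-A_t\xi_t$. Convexity and smoothness give

$$
\langle g_t,x_t-x_{t-1}\rangle\ge f(x_t)-f(x_{t-1})+\tfrac1{2L}\|g_t-g_{t-1}\|^2 .
$$

Since $\tilde g_t$ is conditionally unbiased,

$$
\mathbb E\,a_t\ell_t(w_t)\ge\mathbb E\Big[A_tf(x_t)-A_{t-1}f(x_{t-1})+\frac{A_{t-1}}{2L}\|g_t-g_{t-1}\|^2-A_t\langle g_t,\xi_t\rangle\Big].
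$$

Second, $w_t-x_t=\frac{A_{t-1}}{A_t}r_t-\xi_t$, so

$$
\mathbb E\phi_t(w_t)=\frac\lambda2\,\mathbb E\Big[\frac{a_tA_{t-1}}{A_t}\|r_t\|^2-A_t\|\xi_t\|^2\Big].
$$

Third, since $A_t\le1$, the quantity subtracted in (6) is at most $\frac{a_t^2}\lambda\|\tilde g_t-\tilde g_{t-1}\|^2+\lambda A_t\|\xi_t\|^2$. Also,

$$
\mathbb E\|\tilde g_t-\tilde g_{t-1}\|^2\le2\,\mathbb E\|g_t-g_{t-1}\|^2+3\sigma^2 .
$$

Apply Lemma 3.4 with $\rho_t=\min\{s^2/4,\ s\frac{a_t}{A_t}\|r_t\|\}$, and use $h\le\lambda$. We obtain

$$
\Psi_t-\Psi_{t-1}\le\mathbb E[X_t+Y_t]+\frac{3a_t^2\sigma^2}\lambda,
$$

where

$$
\begin{aligned}
X_t&=\tfrac52\lambda A_t\rho_t-\frac{\lambda a_tA_{t-1}}{2A_t}\|r_t\|^2,\\
Y_t&=\Big(\frac{2a_t^2}\lambda-\frac{A_{t-1}}{2L}\Big)\|g_t-g_{t-1}\|^2-\big(\psi_{t-1}(w_t)-\psi_{t-1}^*\big).
\end{aligned}
$$

**Steps $t\ge2$.** Here $A_{t-1}/A_t\ge\frac13$, so

$$
X_t\le\lambda a_t\big(\tfrac52s\|r_t\|-\tfrac16\|r_t\|^2\big)\le\tfrac{75}8\lambda a_ts^2 .
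$$

Moreover, $a_t^2/A_{t-1}\le8/n^2\le\lambda/(4L)$, so $Y_t\le0$.

**Step $t=1$.** We have $X_1\le\frac58\lambda a_1s^2$ and $a_1\le\lambda/(18L)$. Since $x_1=q(w_1)$ and $x_0=q(\Pi c)$,

$$
\mathbb E\|g_1-g_0\|^2\le3L^2\big(\mathbb E\|w_1-\Pi c\|^2+s^2/2\big).
$$

Together with $\psi_0(w_1)-\psi_0^*\ge\lambda\|w_1-\Pi c\|^2$, this gives $\mathbb EY_1\le\lambda s^2/108$.

**Summation.** Since $\sum_ta_t=1$ and $\sum_ta_t^2\le4/(3n)$, we conclude that $\mathbb Ef(y)\le\mathbb E\psi_n^*+\mathcal E$.

Let $\tilde\psi(v)=\lambda\|v-c\|^2+\sum_ta_t\ell_t(v)$. It dominates $\psi_n$, and $p$ minimizes it over $\mathcal B$. Hence

$$
\psi_n^*\le\tilde\psi(p)\le\tilde\psi(w)-\lambda\|p-w\|^2 .
$$

Convexity and unbiasedness give $\mathbb E\tilde\psi(w)\le\lambda\|w-c\|^2+f(w)$, which completes the proof. ∎

### A.4 Proof of Theorem 3.7

Put $Z_0=x_0$ and $Z_k=b_kp_k-(b_k-1)y_{k-1}$. Then $c_k=(1-1/b_k)y_{k-1}+Z_{k-1}/b_k$. Condition on the earlier cycles, and apply Lemma 3.6 with $w=(1-1/b_k)y_{k-1}+x^*/b_k$. Writing $e_k=\mathbb Ef(y_k)-f^*$ and using convexity,

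$$
b_k^2e_k-b_k(b_k-1)e_{k-1}\le\lambda\,\mathbb E\big[\|Z_{k-1}-x^*\|^2-\|Z_k-x^*\|^2\big]+b_k^2\mathcal E .
$$

Summing gives $\sum_k\pi_ke_k\le\lambda D^2+\mathcal E\sum_kb_k^2$.

The weights $\pi_k$ are nonnegative because $b_{k+1}\le b_k+\frac12$. Their sum is $\sum_kb_k$, which is at least $PK/2$ because $b_k\ge P\frac{k+1}{K+1}$. Thus the expected error is at most

$$
\frac{2\lambda D^2}{KP}+P\mathcal E. \tag{7}
$$

Choose

$$
\lambda=\max\Big\{h,\frac{\varepsilon}{40D^2}\Big\},\qquad n=\Big\lceil6\sqrt{L/\lambda}+\frac{16\sigma^2}{\lambda\varepsilon}\Big\rceil .
$$

Since $\varepsilon\ge40\delta$ and $D\ge s$, we have $\mathcal E\le\varepsilon/2$. Next choose

$$
K=\Big\lceil\sqrt{8\lambda D^2/\varepsilon}+\frac{8\lambda D^2\mathcal E}{\varepsilon^2}\Big\rceil,\qquad P=\min\Big\{\frac{\varepsilon}{2\mathcal E},\frac{K+1}2\Big\}.
$$

Both terms of (7) are then at most $\varepsilon/2$. The method uses at most $(n+1)K$ gradients.

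If $\lambda>h$, then $K=1$ and $n=O(1+\sqrt{LD^2/\varepsilon}+\sigma^2D^2/\varepsilon^2)$.

If $\lambda=h$, put $\kappa=hD^2/\varepsilon\ge1/40$. Then

$$
n=O\Big(\sqrt{L/h}+\frac{\sigma^2}{h\varepsilon}\Big),\qquad
nK=O\Big(n\sqrt\kappa+\frac{n\kappa\delta}\varepsilon+\frac{\sigma^2D^2}{\varepsilon^2}\Big).
$$

This is $O(\Gamma(\varepsilon))$, since $\sqrt\kappa=O(\kappa)$ and $\delta\le\varepsilon$.

For $P=1$, take $K=\lceil4\lambda D^2/\varepsilon\rceil$ instead. This is $1$ in the first case and $O(\kappa)$ in the second, which gives the stated bound. ∎

## Appendix B: Formal Analysis of the Lower Bounds

### B.1 Proof of Theorem 3.8

Let $\kappa=L/h$, $\mu=36\delta/D^2\le h$ and $x^*=\frac\Delta2\mathbf 1$. On the first $d/2$ coordinates, let $H$ consist of diagonal blocks $h\mathbf 1\mathbf 1^\top$ of size $\kappa$. On the remaining coordinates, let $H=\mu I$. Then $\|H\|=L$ and $H_{ii}\le h$. Take $f(x)=\frac12(x-x^*)^\top H(x-x^*)$, and let $\theta_0-x^*$ have norm $D$ and be supported on the second half.

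**ECO.** We have $f(\theta_0)=18\delta$. By Lemma 3.4, $\mathbb E\|x_0-x^*\|^2\le D^2+s^2/4$ and $\mathbb Ef(x_0)\le19\delta$. Theorem 3.5 and $D\ge6s$ give part 1.

**The master-weight floor.** Fix a block. Its gradient entries are equal, so its master weights share a common offset $\phi_t$ from $\Delta/2$. Let $\bar\xi_t$ be its mean rounding error. These errors are martingale differences.

Each coordinate has conditional rounding variance at least $\Delta^2/4-\phi_t^2$. Indeed, equality holds inside the cell, and the bound is negative outside it. Thus

$$
\mathbb E\bar\xi_t^2\ge(\Delta^2/4-\mathbb E\phi_t^2)/\kappa .
$$

With $b=\eta L(1-\beta)$, the iteration (2) reads

$$
\phi_{t+1}=(1+\beta-b)\phi_t-\beta\phi_{t-1}-b\bar\xi_t,\qquad \phi_0=\phi_{-1}=0 .
$$

Write $\phi_t=\sum_{j=1}^tk_j\bar\xi_{t-j}$, and let $K_j=\sum_{i\le j}k_i^2$. If $b<2(1+\beta)$, the variance formula for a second-order autoregression (also derived in Appendix C of Nikdan et al.) gives

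$$
K_\infty=\frac{\eta L(1+\beta)}{2(1+\beta)-b}\ge\frac{\eta L}2 .
$$

Otherwise the generating function of $(k_j)$ has a pole in $[-1,0)$, and $K_\infty=\infty$.

Let $S_T=\sum_{t<T}\mathbb E\phi_t^2$. For each fixed $j<T$, orthogonality of the errors gives

$$
S_T\ge\frac{K_j}{\kappa}\Big(\frac{(T-j)\Delta^2}4-S_T\Big).
$$

Letting $T\to\infty$ and then $j\to\infty$,

$$
\liminf_{T\to\infty}\frac{S_T}T\ge\frac{\Delta^2}4\cdot\frac{\eta L/2}{\kappa+\eta L/2}=\frac{\Delta^2}4\cdot\frac{\eta h}{2+\eta h}.
$$

The blocks together contribute at least $\frac{Ld}4\mathbb E\phi_t^2$ to $\mathbb Ef(x_t)$. This proves the bound on the floor.

**The master-weight speed.** On the second half, $\mathbb Ex_t-x^*=\rho_t(\theta_0-x^*)$, where

$$
\rho_t=1-\eta\mu\sum_{j<t}(1-\beta^{t-j})\rho_j .
$$

By induction, $\rho_t\in[\frac12,1]$ for $t\le1/(2\eta\mu)=D^2/(72\eta\delta)$. For these $t$, Jensen's inequality gives $\mathbb Ef(x_t)\ge\mu D^2/8>4\delta$. ∎

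### B.2 Proof of Proposition 3.9

Run the method on $\frac L2\|x-x^*\|^2$, with $x^*=\frac\Delta2\mathbf 1$. Let $P$ be the orthogonal projection onto the span of the vectors $x-x^*$, where $x$ ranges over the queries and the output.

The function $f(x)=\frac L2\|P(x-x^*)\|^2$ gives the same answers, and hence the same output. Its Hessian satisfies

$$
\sum_iH_{ii}^2\le\|H\|_F^2\le L^2(T+1)\le dh^2 .
$$

At the output $x$, we have $f(x)=\frac L2\|x-x^*\|^2\ge Ls^2/8$. ∎

### B.3 Proof of Theorem 3.10

A classical hard function reveals one hidden direction per query, and smoothness limits the length of such a chain. We join many short chains, called stages, by lowering the offsets of a stage once the previous stage is complete. The reported gradient ignores this change of offsets. It is nevertheless the true gradient of a convex function. The reason is that a grid point cannot move along the hidden directions without also moving across them, where the function has curvature to spare.

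Notation introduced in this subsection is local to it.

**Parameters.** Fix an even integer $m$, an integer $N\ge1$ and $\omega>0$. Put

$$
k=Nm,\qquad J=\sqrt{L\omega/2},\qquad r=s/\sqrt m .
$$

We require

$$
\omega m\le\varepsilon,\qquad k\le10^{-7}L\omega D^2/\varepsilon^2, \tag{8}
$$

and, if $N>1$,

$$
Jr\le\omega m\le10^{-5}\delta. \tag{9}
$$

We first show that these conditions force expected error greater than $\varepsilon$ whenever $T+1\le k/2$, even with exact values and gradients. Set

$$
\alpha=\frac1{100M^2},\qquad \nu=\min\Big\{\frac r2,\ \frac{\omega}{2J},\ \frac{s^2}{4\sqrt kD}\Big\}.
$$

Take $d=mn$ and let $n\to\infty$, keeping all the quantities above fixed. Note that $r=\Delta\sqrt n$.

**Hidden directions.** Split the coordinates into $m$ groups of size $n$. For each coordinate $i$ and stage $B\le N$, draw $\zeta_{iB}$ independently and uniformly from $[-\sqrt3,\sqrt3]$. Put $\hat\zeta_{iB}=\zeta_{iB}$ if

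$$
|\zeta_{i1}+\dots+\zeta_{iB'}|\le100\sqrt N\quad\text{for all }B'<B,
$$

and put $\hat\zeta_{iB}=0$ otherwise.

For each $i$, these variables are martingale differences, and $|\sum_B\hat\zeta_{iB}|\le102\sqrt N$. By Kolmogorov's inequality, the sequence is stopped with probability at most $10^{-4}$.

Define $c_B>0$ by $c_B^2=(1-\alpha)/\mathbb E\hat\zeta_{iB}^2$, so that $c_B^2\in[0.99,1.001]$. Let $u_{B,l}$ have entries $c_B\hat\zeta_{iB}/\sqrt n$ on group $l$ and zeros elsewhere. All entries are at most $2/\sqrt n$ in absolute value.

Order the $k$ indices $j=(B,l)$ lexicographically. Let $U$ have columns $u_j$, and write

$$
y_j(x)=\langle u_j,x\rangle,\qquad W(v)=\|v\|^2-\|U^\top v\|^2 .
$$

Let $v_l$ denote the restriction of $v$ to group $l$. If $v\in\Delta\mathbb Z^d$, then $|v_i|\le v_i^2/\Delta$, so

$$
|\langle u_{B,l},v\rangle|\le2\|v_l\|^2/r. \tag{10}
$$

**Lemma B.1 (Grid Geometry).** With probability tending to one as $n\to\infty$, the following hold.

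(a) $(1-2\alpha)I\preceq U^\top U\preceq I$.

(b) Every difference $v$ of two points of $\mathcal Q$ satisfies $W(v)\ge\frac1{100}\sum_l\min\{\|v_l\|^2,r^2\}$.

(c) Some $x^\dagger\in\mathcal Q$ satisfies $W(x^\dagger)\le\frac32s^2$ and $y_j(x^\dagger)\ge D/(104\sqrt k)$ for all $j$.

*Proof.* (a) By the law of large numbers, $U^\top U\to(1-\alpha)I$.

(b) For $w\in\mathbb R^N$, let $X=\sum_Bw_B\zeta_{iB}$ and $\varrho(w)=\min\{\|w\|^2,1\}$. The elementary bound $(\sin t/t)^2\le1/(1+t^2/3)$ gives

$$
\mathbb E\cos(2\pi X)\le(1+4\pi^2\|w\|^2)^{-1/2}.
$$

Since $\operatorname{dist}(t,\mathbb Z)^2\ge(1-\cos2\pi t)/(2\pi^2)$, concavity in $\|w\|^2$ yields

$$
\mathbb E\operatorname{dist}(X,\mathbb Z)^2\ge\varrho(w)/24 .
$$

Also, $\mathbb E\operatorname{dist}(X,\mathbb Z)^4\le3\varrho(w)^2$. By Cauchy–Schwarz, the stopping event contributes at most $\sqrt3\,\varrho(w)/100$ to the second moment. Including the factors $c_B$, we obtain

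$$
\mathbb E\operatorname{dist}\Big(\sum_Bc_Bw_B\hat\zeta_{iB},\ \mathbb Z\Big)^2\ge0.99\Big(\frac1{24}-\frac{\sqrt3}{100}\Big)\varrho(w)\ge\frac{\varrho(w)}{42}.
$$

The integrand is bounded and uniformly Lipschitz in $w$. By the uniform law of large numbers, with probability tending to one, its average over each group is at least $\varrho(w)/50$ throughout the compact set $1/(4\sqrt N)\le\|w\|\le2M$.

Since $W$ is a sum over groups, it suffices to treat $v$ supported on one group. Let $y=U^\top v$. If $\|y\|^2\le\|v\|^2/2$, the claim is immediate.

Otherwise, (10) gives $\|y\|<4\sqrt N\|y\|^2/r$, and (a) gives $\|y\|\le\|v\|\le2Mr$. Hence $w=y/r$ lies in the compact set above. On this group, the entries of $Uy$ are $\Delta\sum_Bc_Bw_B\hat\zeta_{iB}$, while those of $v$ are multiples of $\Delta$. Using (a) again,

$$
W(v)\ge\|v-Uy\|^2\ge\frac{r^2\varrho(w)}{50}\ge\frac{\min\{\|v\|^2,r^2\}}{100}.
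$$

(c) Define $x^\circ_i=\frac{M\Delta}{102\sqrt N}\sum_B\hat\zeta_{iB}$. This point lies in $\mathcal B$ and in the range of $U$. By (a), $W(x^\circ)\le2\alpha D^2=s^2/50$. By the law of large numbers,

$$
y_{B,l}(x^\circ)\to\frac{D}{102\sqrt k}\,c_B\,\mathbb E\hat\zeta_{iB}^2>\frac{D}{103\sqrt k}.
$$

Moreover, $\mathbb E\|U^\top(q(x^\circ)-x^\circ)\|^2\le k\Delta^2/4\to0$. Some outcome $x^\dagger$ of the rounding therefore has the required inner products. Since $\sqrt W$ is a seminorm bounded by $\|\cdot\|$, we also have $W(x^\dagger)\le(s+s/\sqrt{50})^2\le\frac32s^2$. ∎

**The oracle.** Let $\chi(t)=\min\{1,(2t/r-1)_+\}$. It vanishes for $t\le r/2$ and equals one for $t\ge r$. Define offsets and scores by

$$
o_{B,l}(x)=2\omega l+6\omega\sum_{l'=1}^m\big(1-\chi(y_{B-1,l'}(x))\big),\qquad S_j(x)=-Jy_j(x)-o_j(x),
$$

where the sum is omitted for $B=1$. Let

$$
\Phi(x)=\max_p\Big\{\langle p,S(x)\rangle-\frac\omega2\|p\|^2\Big\},\qquad
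R(x)=\frac12\|x\|^2-\frac12\sum_j(|y_j(x)|-\nu)_+^2 .
$$

Here $p$ ranges over probability vectors in $\mathbb R^k$, and we write $p(x)$ for the maximizer. At $x\in\mathcal Q$, the oracle reports the value and gradient

$$
F(x)=\Phi(x)+\frac h4R(x),\qquad G(x)=-JUp(x)+\frac h4\nabla R(x).
$$

**Lemma B.2 (Interpolation).** Suppose that (a) and (b) hold and $n\ge4NL/h$. There is a convex $L$-smooth function $f$, with $h_i\le h$ for all $i$, such that $f=F$ and $\nabla f=G$ on $\mathcal Q$.

*Proof.* Let $\Lambda=\frac L2UU^\top+\frac h2I$. Then $\|\Lambda\|\le L$ and $\Lambda_{ii}\le2NL/n+h/2\le h$.

We apply the smooth convex interpolation theorem of Taylor et al. (2017) after the change of variables $x\mapsto\Lambda^{1/2}x$. It states that finite data $(x,F(x),G(x))$ extend to a convex function that is $1$-smooth in the norm $\|\cdot\|_\Lambda$ if and only if all pairs satisfy

$$
F(x')-F(x)-\langle G(x),x'-x\rangle\ge\tfrac12\|G(x')-G(x)\|_{\Lambda^{-1}}^2. \tag{11}
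$$

Such a function is $\|\Lambda\|$-smooth and has $h_i\le\Lambda_{ii}$, so it suffices to verify (11).

Put $v=x'-x$, $a=p(x')-p(x)$ and $e=\nabla R(x')-\nabla R(x)$. Strong concavity in $p$ gives

$$
\Phi(x')\ge\Phi(x)-J\langle Up(x),v\rangle+\frac\omega2\|a\|^2-\|o(x')-o(x)\|_\infty .
$$

The last term vanishes if $N=1$. Otherwise, (10), (b) and (9) give

$$
\|o(x')-o(x)\|_\infty\le\frac{24\omega}{r^2}\sum_l\min\{\|v_l\|^2,r^2\}\le\frac{2400\,\omega m}{s^2}W(v)\le\frac h{16}W(v).
$$

The Bregman divergence $R(x')-R(x)-\langle\nabla R(x),v\rangle$ lies between $\frac12W(v)$ and $\frac12\|v\|^2$, for all real $x,x'$. Thus $R$ is convex and $1$-smooth, and the divergence is also at least $\frac12\|e\|^2$. Averaging its two lower bounds shows that the left side of (11) is at least

$$
\frac\omega2\|a\|^2+\frac h{16}\|e\|^2 .
$$

The right side of (11) equals

$$
\sup_w\Big\{-J\langle a,U^\top w\rangle-\frac L4\|U^\top w\|^2+\frac h4\langle e,w\rangle-\frac h4\|w\|^2\Big\}\le\frac{J^2}L\|a\|^2+\frac h{16}\|e\|^2 .
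$$

Since $J^2/L=\omega/2$, (11) follows. ∎

Call an index $(B,l)$ *early* if $l\le m/2$.

**Lemma B.3 (Locality).** Let $i$ be early, and suppose $|y_j(x)|\le\nu$ for all $j\ge i$. Then $F(x)$ and $G(x)$ are unchanged when all indices greater than $i$ are deleted from their definitions. Moreover, $F(x)\ge-9\varepsilon$.

*Proof.* The deleted terms contribute nothing to $R$ or $\nabla R$, and each offset depends only on the previous stage. It therefore suffices to show that $p_j(x)=0$ for $j>i$.

The maximizer has the form $p_j=(S_j-\vartheta)_+/\omega$, with $\vartheta\ge\max_{j'}S_{j'}-\omega$. Hence $p_j=0$ whenever another score exceeds $S_j$ by at least $\omega$.

If $j>i$ is in the same stage as $i$, then $S_j\le S_i+2J\nu-2\omega\le S_i-\omega$.

If $j$ is in a later stage, then $\chi$ vanishes on at least half of the stage preceding $j$. So

$$
S_j\le J\nu-2\omega-3\omega m\le-\omega-3\omega m .
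$$

Let $j_0\le i$ be the first index with $y_{j_0}(x)<r$. The sum in its offset vanishes, so (9) gives $S_{j_0}\ge-Jr-2\omega m\ge-3\omega m$. Thus $p_j=0$ in this case too.

Finally, $R\ge0$ and $\Phi(x)\ge S_i-\omega/2\ge-8\omega m-\omega\ge-9\varepsilon$. ∎

**Randomized methods.** List the early indices as $i_1<\dots<i_{k/2}$, and let $T+1\le k/2$. Consider a surrogate run in which the $t$-th query $x_t$ is answered after deleting all indices greater than $i_t$. Regard the output as $x_{T+1}$.

In this run, $x_t$ depends only on the method's randomness and on directions with index less than $i_t$. Fix $j\ge i_t$, and condition on that randomness and on the variables $\zeta$ belonging to smaller indices. The entries of $u_j$ are then independent and centered, with variance at most $2/n$. Since $\|x_t\|\le D$, Chebyshev's inequality gives

$$
\Pr\big(|y_j(x_t)|>\nu\text{ for some }t\le T+1,\ j\ge i_t\big)\le\frac{2k^2D^2}{n\nu^2}.
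$$

This tends to zero uniformly over methods. Outside this event, Lemma B.3 and induction show that the true run equals the surrogate run, and that its output has value at least $-9\varepsilon$.

For large $n$, there is therefore a fixed $U$ satisfying (a)–(c) for which the output has value at least $-9\varepsilon$ with probability at least $\frac12$. Take $f$ from Lemma B.2. Its minimizer over $\mathcal B$ lies within distance $D$ of the origin. By (c),

$$
R(x^\dagger)\le\tfrac12W(x^\dagger)+\nu\sqrt kD\le s^2 .
$$

Using (c) and (8),

$$
f^*\le F(x^\dagger)\le-\frac{JD}{104\sqrt k}+\frac\delta4\le-20\varepsilon .
$$

The expected error is thus at least $\frac{11}2\varepsilon$.

**Choice of parameters.** It suffices to prove a lower bound for each of the three terms of $\Gamma(\varepsilon)$.

*The smooth term.* Take $N=1$, $m=2(T+1)$ and $\omega=\varepsilon/m$. Condition (8) holds whenever $T+1$ is at most a small constant times $\sqrt{LD^2/\varepsilon}$.

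*The quantization term.* Let $m$ be the least even integer with $m^2\ge10^5L/(2h)$, and put

$$
\omega=10^{-5}\delta/m,\qquad N=\big\lfloor10^{-12}L\delta D^2/(m\varepsilon)^2\big\rfloor .
$$

Then $m=\Theta(\sqrt{L/h})$. The inequality $Jr\le\omega m$ is equivalent to $Ls^2\le2\omega m^3$, which holds by the choice of $m$. If $N\ge1$, both (8) and (9) hold, and

$$
k=Nm=\Omega\big(\sqrt{Lh}\,\delta D^2/\varepsilon^2\big).
$$

If $N=0$, then $h\delta D^2/\varepsilon^2=O(1)$. In that case

$$
\frac{\sqrt{Lh}\,\delta D^2}{\varepsilon^2}=\sqrt{\frac{LD^2}\varepsilon}\,\sqrt{\frac{h\delta D^2}{\varepsilon^2}}\,\sqrt{\frac\delta\varepsilon}=O\Big(\sqrt{\frac{LD^2}\varepsilon}\Big),
$$

so the bound for the smooth term already covers it.

*The noise term.* We use the standard two-point argument. Let $u=\mathbf 1/\sqrt d$ and $f_\pm(x)=\pm\frac{8\varepsilon}D\langle u,x\rangle$, with Gaussian gradient noise of variance $\sigma^2$ along $u$. Both functions have minimum $-8\varepsilon$ on $\mathcal B$.

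If $T\le\sigma^2D^2/(256\varepsilon^2)$, the two transcript distributions have Kullback–Leibler divergence at most $\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$. For one of the two signs, the output therefore has nonnegative value with probability at least $\frac14$, and the expected error is at least $2\varepsilon$. ∎
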